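# Optimality of DCA for finding ε-critical points of a large sum of nonsmooth DC functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the minimization of $G-\frac1n\sum_i h_i$ on $\mathbb R^d$, where the convex function $G$ is known and the convex functions $h_i$ are evaluated one at a time. Stochastic DCA (DC Algorithm) was designed to save such evaluations. We ask how many of them a randomized algorithm needs, in the worst case, to reach a point where the $\varepsilon$-subdifferentials of the two DC components meet, starting from an initial gap $\Delta$.

For arbitrary convex components, every $d\ge2$ and $\Delta/\varepsilon$ above an absolute constant, the answer is $\Theta(n\Delta/\varepsilon)$. Deterministic DCA is therefore optimal up to a constant factor. On the line, $O(n\log(\Delta/\varepsilon))$ evaluations suffice.

If $G$ is $\rho$-strongly convex and the $h_i$ are $M$-Lipschitz, put $N=M/\sqrt{\rho\varepsilon}$. The better of DCA and mini-batch DCA costs $O((\Delta/\varepsilon)\min\{n,N^2\})$. For each $\gamma\in(0,1)$, large $N$ and $N^\gamma\le\Delta/\varepsilon\le N^2$, we prove that this is optimal within a factor $O(N^\gamma)$, in a dimension that depends only on $\gamma$. The criterion matters: in fixed dimension, if the two subgradients may be taken at different nearby points, then $\tilde O(n+(\Delta/\varepsilon)\sqrt{nN})$ evaluations suffice.

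## 1. Introduction

This paper is about the problem
$$\min_{x\in\mathbb R^d}\Big\{F(x):=\frac1n\sum_{i=1}^n\big(g_i(x)-h_i(x)\big)=G(x)-H(x)\Big\},\tag{1}$$
where the $g_i$ are lower semicontinuous proper convex functions, the $h_i$ are finite convex functions, and $G,H$ are their averages. Examples are empirical risks with ramp or truncated losses, clustering criteria, and sample average approximations of stochastic DC (difference of convex) programs. The classical method is DCA (Pham Dinh & Le Thi, 1997).

**Basic DCA scheme.** For $l=0,1,\dots$, compute $v^l\in\partial H(x^l)$, then $x^{l+1}\in\arg\min\{G-\langle v^l,\cdot\rangle\}$.

Each iteration evaluates all $n$ functions $h_i$. Le Thi et al. (2019) introduced stochastic DCA (SDCA), which keeps the convex subproblem but refreshes only a few of the $h_i$. They proved that, for strongly convex $h_i$, its limit points are almost surely critical, and they reported large savings in experiments. Their work raises the question of how many evaluations sampling can save.

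When the $h_i$ have Lipschitz gradients, it saves a lot. Variance reduction lowers the factor $n$ to $n^{2/3}$ (Le Thi et al., 2022) and to $\sqrt n$, also for the gap function of DCA (Nguyen et al., 2025). The factor $\sqrt n$ is optimal for smooth sums (Fang et al., 2018; Peng et al., 2026).

For nonsmooth $h_i$, known stochastic methods use $O(\delta^{-4})$ samples to reach subgradient accuracy $\delta$ (Nitanda & Suzuki, 2017; Hu et al., 2024). The existing lower bounds do not settle this case. Abbaszadehpeivasti et al. (2024) treat DCA alone. The $\delta^{-4}$ bounds of Arjevani et al. (2023) and Li & Pan (2026) concern other oracles and need a dimension that grows with $1/\delta$. The fixed-dimension bounds of Zhou et al. (2026) and Ou & Paudice (2027) concern a single smooth function.

We work in the model of SDCA, where $G$ is known and only evaluations of the $h_i$ are counted. The goal is an *$\varepsilon$-critical point*, that is, a point with $\partial_\varepsilon G(x)\cap\partial_\varepsilon H(x)\neq\emptyset$. Let $F(x^0)-\inf F\le\Delta$ and $T=\Delta/\varepsilon$. We prove three results.

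* For arbitrary convex components, $d\ge2$ and $T$ above an absolute constant, every randomized algorithm needs $\Omega(nT)$ evaluations in the worst case. DCA and SDCA attain this bound. For $d=1$, $O(n\log T)$ evaluations suffice (Theorem 1).
* The planar hard instances have slopes exponential in $T$, so we also treat $\rho$-strongly convex $G$ and $M$-Lipschitz $h_i$, with $N=M/\sqrt{\rho\varepsilon}$. For $\gamma\in(0,1)$, large $N$ and $N^\gamma\le T\le N^2$, at least $N^{-\gamma}T\min\{n,N^2\}$ evaluations are needed in dimension $O(\gamma^{-2})$ (Theorem 2). Thus the exponents of DCA and mini-batch DCA cannot be improved, even with constants that depend arbitrarily on $d$.
* In the same class and in fixed dimension, the weaker *nearly critical* points can be found with $\tilde O(n+T\sqrt{nN})$ evaluations (Theorem 3). The two notions therefore have polynomially different complexities.

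Several ingredients come from earlier work.

* Hidden chains are standard (Carmon et al., 2020). Hiding a link in a rare sample is due to Arjevani et al. (2023), and Peng et al. (2026) hide links in an average of many components.
* The planar construction uses the hyperbolic geometry of a logarithmic barrier, in the spirit of Hamilton & Moitra (2021) and Criscitiello & Boumal (2022).
* Hidden channels go back to Vavasis (1993) and Bubeck & Mikulincer (2020), and Zhou et al. (2026) nest them.

The main new device in Theorem 2 is a sharp bend shared by $G$ and $H$. It lets convex components receive fresh noise of size $\sqrt r$, while crossing it without meeting an $\varepsilon$-critical point costs a descent that is only logarithmic in $r$.

Section 2 treats arbitrary convex components and Section 3 Lipschitz components. Section 4 deals with nearly critical points, and Section 5 concludes.

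## 2. Complexity of a large sum of DC functions

We write $t_+=\max\{t,0\}$ and denote by $\chi_\Omega$ the indicator function of $\Omega$. The $\varepsilon$-subdifferential of a convex function $f$ is
$$\partial_\varepsilon f(x)=\{v:\ f(x')\ge f(x)+\langle v,x'-x\rangle-\varepsilon\ \text{ for all }x'\}.$$
A point $x\in\operatorname{dom}G$ is $\varepsilon$-critical if it passes the usual gap test
$$\operatorname{gap}(x):=G(x)-\langle v,x\rangle-\inf\{G-\langle v,\cdot\rangle\}\le\varepsilon,\qquad v\in\partial H(x).$$
When $G$ is $\rho$-strongly convex, $\operatorname{dist}(\partial G(x),\partial H(x))\le\sqrt{2\rho\varepsilon}$ also implies $\varepsilon$-criticality. Our lower bounds therefore apply to both tests.

Adding the two $\varepsilon$-subgradient inequalities shows that an $\varepsilon$-critical point satisfies
$$\mathcal D(x,e):=G(x)-G(x+e)+H(x)-H(x-e)\le2\varepsilon\qquad\text{for all }e.\tag{2}$$

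An algorithm is given $G$, $x^0$ and the parameters of the problem, and may compute anything about $G$ for free. A *call* $(i,x)$, with any $x\in\mathbb R^d$, returns $h_i(x)$ and a subgradient. The lower bounds hold for every oracle whose answer depends only on the germ of $h_i$ at $x$. An algorithm *solves* a class with $Q$ calls if, on each instance, it makes at most $Q$ calls and returns an $\varepsilon$-critical point with probability at least $1/2$. Lower bounds extend to larger dimensions by adding variables that $G$ fixes at zero.

### 2.1. DCA and stochastic DCA

We recall the method of Le Thi et al. (2019).

> **Algorithm 1: SDCA with batch size $b$**
>
> **Initialization:** Choose $x^0$, let the first batch be $\{1,\dots,n\}$, and set $l\leftarrow0$.
>
> **Repeat**
> 1. Linearize $h_i$ at $x^l$ for $i$ in the batch, and keep the other linearizations. Let $H^l$ be the average of all $n$ of them.
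> 2. Compute $x^{l+1}\in\arg\min\{G-H^l\}$.
> 3. Set $l\leftarrow l+1$ and draw a uniform batch of size $b$.
>
> **Until** stopping criterion.

**Theorem 1.** *Consider all instances of (1) with $F(x^0)-\inf F\le\Delta$, and let $T=\Delta/\varepsilon\ge1$.*

a) *DCA solves this class with $n(T+1)$ calls. When its subproblems have solutions, SDCA with any batch size, stopped at a random iterate, does so with $n(2T+1)$ calls.*

b) *If $d=1$, then $n(2+\log_2T)$ calls suffice.*

c) *If $d\ge2$ and $T\ge4\cdot10^6$, every randomized algorithm needs more than $10^{-9}nT$ calls.*

*Proof.* a) If $\operatorname{gap}(x^l)>\varepsilon$, a sufficiently accurate solution of the subproblem decreases $F$ by more than $\varepsilon$. This happens at most $T$ times.

For SDCA we use the descent inequality of Le Thi et al. (2019); see also Mairal (2015). Put $\varepsilon_l=H(x^l)-H^{l-1}(x^l)$. The slope of $H^{l-1}$ lies in $\partial G(x^l)\cap\partial_{\varepsilon_l}H(x^l)$. The numbers $m_l=G(x^l)-H^{l-1}(x^l)$ satisfy $m_l\ge\inf F$, $m_1\le F(x^0)$ and
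$$\mathbb E\,m_{l+1}\le\mathbb E\,[G(x^l)-H^l(x^l)]=\mathbb E\,m_l-\tfrac bn\,\mathbb E\,\varepsilon_l .$$
A uniform index $l\le\lceil2nT/b\rceil$ thus has $\mathbb E\,\varepsilon_l\le\varepsilon/2$, and Markov's inequality applies.

b) We use bisection on function values, as do Chewi et al. (2023), on a grid adapted to $G$. Let $v(x)\in\partial H(x)$ be the subgradient obtained from $n$ calls. Say that $x$ *points right* if $v(x)>\sup\partial_\varepsilon G(x)$, and *left* if $v(x)<\inf\partial_\varepsilon G(x)$. Any other point of $\operatorname{dom}G$ is $\varepsilon$-critical. By symmetry, assume that $x_0=x^0$ points right.

Given $x_j$, put
$$r_j=\sup\partial_\varepsilon G(x_j)=\inf_{x>x_j}\frac{G(x)-G(x_j)+\varepsilon}{x-x_j}.$$
Let $x_{j+1}$ attain this infimum. If the infimum is infinite or not attained, end the grid at $x_j$. In that case $x_j$ does not point right: a finite unattained $r_j$ is the slope of $G$ at $+\infty$, and $F$ is bounded below. Building the grid requires no calls.

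We have $r_j\in\partial G(x_{j+1})$. So if $x_j$ points right, then $F(x_{j+1})<F(x_j)-\varepsilon$. Moreover $x_{j+1}$ does not point left, because $v(x_{j+1})\ge v(x_j)>r_j$.

Call a pair $a<b$ a *bracket* if $x_a$ points right, and either $x_b$ does not point right or $F(x_b)\ge F(x_a)-\varepsilon(b-a)$. The index $0$ and the smaller of $\lceil T\rceil$ and the last index form a bracket. If $(a,b)$ is a bracket and $a<c<b$, then $(a,c)$ or $(c,b)$ is a bracket, and $n$ calls at $x_c$ find one. When $b=a+1$, the point $x_b$ points neither right nor left.

Part c) is proved in the next subsection. ∎

### 2.2. A hard instance in the plane

Write $x=(s,y)$ and $z=y-s^2$. Fix an integer $m\geq 1$. Draw independent uniform signs $\epsilon_1,\dots,\epsilon_m$ and independent uniform indices $i_1,\dots,i_m\in\{1,\dots,n\}$. Put
$$c_0=0,\qquad c_k=c_{k-1}+\tfrac1{100}2^{-k}\epsilon_k,\qquad a_k(x)=z+(s-c_k)^2=y-2c_ks+c_k^2 .$$
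Each $a_k$ is affine, and $|c_m-c_k|\le2^{-k}/100$. Let every $g_i$ equal
$$G(x)=y-\tfrac1{100}\log z\quad(z>0),\qquad G(x)=+\infty\quad(z\le0),$$
and let
$$h_i(x)=\max\Big\{n\sum_{k:\,i_k=i}\big(1-4^ka_k(x)\big)_+,\ \ -3nm4^mz\Big\}.\tag{3}$$
These functions are convex. For $z\ge0$ we have $H=\sum_{k=1}^m(1-4^ka_k)_+\in[0,m]$. Since $G\geq0$, the point $x^0=(0,1)$ satisfies $F(x^0)-\inf F\le m+1$.

**Lemma 1.** *Every $10^{-5}$-critical point satisfies $|s-c_m|\le2^{-m}/4$.*

*Proof.* Put $a=a_m(x)$, $u_k=2^k\sqrt a$ and $t_k=4^ka_k(x)$. Suppose that $u_m>1/4$. Since $\sqrt{a_k}=\|(\sqrt z,s-c_k)\|$, we have $|\sqrt{t_k}-u_k|\le1/100$. Let $\zeta=z\max\{1,1/a\}$. We test (2) with two vectors.

First take $e=t(p-x)$, where $p=(c_m,c_m^2)$ and $t=z/(2a)\le1/2$. We have
$$z\big(x+\lambda(p-x)\big)=(1-\lambda)\big(z+\lambda(s-c_m)^2\big).$$
Hence $z(x-e)>0$ and $z(x+e)\ge(1-t)z$. The logarithm thus contributes at least $-0.02t$ to $\mathcal D(x,e)$.

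Let $\delta_k=4^k(a_k(x)-a_k(p))$. From $a_k(x)-a_k(p)=a+2(s-c_m)(c_m-c_k)$ we get $|\delta_k-u_k^2|\le u_k/50$. The term $y=a_0$ of $G$ contributes $t\delta_0$. The $k$-th term of $H$ contributes
$$(1-t_k)_+-(1-t_k-t\delta_k)_+\ge t\min\{\delta_k,0\}.$$
A negative $\delta_k$ requires $u_k<1/50$, so the negative contributions add up to at least $-t/1250$. One contribution is large:

* If $u_0>1/2$, then $\delta_0\ge0.24\max\{1,a\}$.
* Otherwise $a\le1/4$, and some $k\in\{0,\dots,m\}$ has $1/4<u_k\le1/2$. For this $k$ we have $t_k+t\delta_k<1$, so it contributes $t\delta_k\ge0.0575t$.

In both cases $\mathcal D(x,e)\ge0.03\,t\max\{1,a\}=0.015\,\zeta$. By (2), $\zeta\le0.0014$.

Now take $e=(0,z/2)$. If the $k$-th term of $H$ is positive at $x-e$, then $t_k<2$, so $4^k<2.03/a$. Summing the geometric series gives $H(x-e)-H(x)\le1.5z/a$. Therefore
$$\mathcal D(x,e)\ge\tfrac1{100}\log\tfrac32-2\zeta>0.001,$$
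which contradicts (2). So $u_m\le1/4$, and the claim follows. ∎

**Lemma 2.** *Let $m\ge32$. A deterministic algorithm making $Q\le nm/3216$ calls outputs a point with $|s-c_m|\le2^{1-m}$ with probability less than $1/2$.*

*Proof.* Say that a call $(i,x)$ *hits* level $k$ if $i=i_k$ and $|s-c_k|\le2^{1-k}$. If $z<-4^{-m}$, the second entry of (3) strictly dominates near $x$. Otherwise, every term of the sum whose level is not hit vanishes near $x$. So deleting levels that are not hit does not change the answer.

Let $\mathcal F_j$ be generated by $(\epsilon_k,i_k)_{k\le j}$. Given $\mathcal F_j$ and $k>j$, the number $c_k$ is uniform on $2^{k-j}$ points spaced $2^{-k}/50$ apart. An $\mathcal F_j$-measurable call therefore hits level $k$ with conditional probability at most $201\cdot2^{j-k}/n$.

Record the times $l_1<\dots<l_p$ at which the highest level hit so far increases, and its new values $k_1<\dots<k_p$. Put $k_0=0$. Fix such a record. If it occurs, call number $l_q$ equals the corresponding call on the instance with all levels above $k_{q-1}$ deleted. That call is $\mathcal F_{k_{q-1}}$-measurable and must hit level $k_q$. In the same way, the output equals an $\mathcal F_{k_p}$-measurable point.

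By successive conditioning, the probability of this record together with success is at most $201\cdot2^{-m}(201/n)^p$. Summing over all records bounds the success probability by
$$201\cdot2^{-m}\sum_{p\ge0}\binom Qp\binom mp\Big(\frac{201}n\Big)^p\le201\cdot2^{-m}\exp\Big(2\sqrt{201\,Qm/n}\Big)\le201\Big(\frac{\sqrt{\mathrm e}}2\Big)^m<\frac12 .\qquad∎$$

*Proof of Theorem 1 c).* Take $m=\lfloor10^{-5}T\rfloor-1$ and multiply all functions by $10^5\varepsilon$. The initial gap is then at most $\Delta$, and $m/3216\ge10^{-9}T$. Apply Lemmas 1 and 2 to each value of the random seed of the algorithm. ∎

## 3. Lipschitz components and a strongly convex first component

**Theorem 2.** *Consider the instances of (1) in which $G$ is $\rho$-strongly convex, each $h_i$ is $M$-Lipschitz on $\mathbb R^d$, and $F(x^0)-\inf F\le\Delta$. Let $T=\Delta/\varepsilon\ge1$ and $N=M/\sqrt{\rho\varepsilon}\ge1$.*

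a) *In every dimension, $O(T\min\{n,N^2\})$ calls suffice.*

b) *For every $\gamma\in(0,1)$ there are $d_\gamma=O(\gamma^{-2})$ and $N_\gamma$ with the following property. If $d\ge d_\gamma$, $N\ge N_\gamma$ and $N^\gamma\le T\le N^2$, then for every $n$, every randomized algorithm needs at least $N^{-\gamma}\,T\min\{n,N^2\}$ calls.*

The condition $T\le N^2$ is natural, since the minimizer of $G$ has initial gap at most $\varepsilon N^2/2$. For $M=\rho=\Delta=1$, $n\ge1/\varepsilon$ and small $\varepsilon$, part b) gives the lower bound $\varepsilon^{-2+\gamma/2}$.

*Proof of a).* This is the standard mini-batch argument; compare Nitanda & Suzuki (2017). Run DCA with $v^l$ replaced by the average $\hat v^l$ of $\lceil2N^2\rceil$ sampled subgradients. The conjugate of $G$ has a $1/\rho$-Lipschitz gradient, so
$$F(x^{l+1})\le F(x^l)-\operatorname{gap}(x^l)+\|\hat v^l-v^l\|^2/(2\rho).$$
The last term has mean at most $\varepsilon/4$. A uniform iterate among the first $\lceil4T\rceil$ thus has expected gap at most $\varepsilon/2$. Use this method or Theorem 1 a), whichever is cheaper. ∎

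The rest of the section proves b). The instance contains $S$ *locks*. The key of a lock is an average of $r$ random vectors, and a call shows only one of them. Nested *channels* force the algorithm to find every key.

### 3.1. Construction

Fix an integer $k\ge1$ and put
$$\Gamma=N^{1/k},\qquad\alpha=1/\Gamma,\qquad D=7k,\qquad J=2k .$$
Two integers $1\le K\le\Gamma$ and $1\le r\le\min\{n,N^2\}$ will be chosen at the end. Let $S=K^J\le N^2$.

The letter $C$ denotes absolute constants, independent of $k$, that may change from line to line. We take $N$ large in terms of $k$, so that $\log N$ times any constant depending on $k$ is at most $\Gamma$. We write $\sigma_{a,b}$ for the rescaling of a fixed smooth nondecreasing function that equals $0$ below $a$, equals $1$ above $b$, and has derivative at most $2/(b-a)$.

The variable $x$ consists of level $0$, which is $(u,w)\in\mathbb R^D\times\mathbb R^D$, and levels $j=1,\dots,J$, which are $(\tau_j,y_j)\in\mathbb R\times\mathbb R^D$. The dimension is $14k^2+16k$. Put
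$$\Omega_0=\{\|u\|\le1\}\times[-\Gamma,\Gamma]^D,\qquad\Omega=\Omega_0\times\big([0,K]\times\{\|y\|\le2\}\big)^J,\qquad x^0=0 .$$
Level $j$ has weight $E_j=(1400K)^j\,\Gamma^8$.

**The locks.** By a packing argument, there are unit vectors $p_1,\dots,p_S\in\mathbb R^D$ at mutual distances at least $6\alpha$. For $b\le S$ and $c\le D$ define the affine functions
$$a_b(u)=2-\frac{1-\langle p_b,u\rangle}{\alpha^2},\qquad t^\pm_{b,c}=a_b(u)\pm\frac{w_c}{8\Gamma}.$$
Let $\Omega_0^+$ be the set of points within distance $\alpha^2$ of $\Omega_0$. On this set, $\|u-p_b\|\ge3\alpha$ implies $a_b\le-1$, and hence $t^\pm_{b,c}\le-3/4$. At most one $b$ has $\|u-p_b\|<3\alpha$. When it exists, we call it the *address* of $u$.

The bend is built from
$$\lambda(t)=\frac{\sigma_{0,1/4}(t)-\sigma_{3/4,1}(t)}{\sqrt{(t-1/2)^2+1/r}} .$$
Let $\mu$ and $\theta$ vanish on $(-\infty,0]$, with $\mu'=\lambda$ and $\theta''=\lambda^2$. On $[1,\infty)$ the function $\mu$ is constant, and $\theta$ is affine with slope $q=\int\lambda^2$. Direct computation gives
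$$\sqrt r/3\le q\le4\sqrt r,\qquad0\le\mu\le C\log N,\qquad|\lambda'|\le C(1+\lambda)^2 .\tag{4}$$
The last inequality is a form of self-concordance (Nesterov & Nemirovskii, 1994).

Draw independent standard Gaussian vectors $\xi_{b,1},\dots,\xi_{b,r}\in\mathbb R^D$ for each $b$. Let $[i]\in\{1,\dots,r\}$ be the class of $i$ modulo $r$. Each class holds a fraction between $1/(2r)$ and $2/r$ of the indices. The *key* of lock $b$ is
$$s_b=\frac{\sqrt r}n\sum_{i=1}^n\xi_{b,[i]} .$$
Let $\mathcal E$ be the event that all coordinates of all $\xi_{b,[i]}$ and $s_b$ lie in $[-\Gamma,\Gamma]$. These coordinates have variance at most $2$, so $\mathbb P(\mathcal E)\ge3/4$.

With a coefficient $B_1$ to be chosen, put
$$\nu_{b,i}=\sum_{c,\pm}\Big(B_1\pm\frac{4\Gamma\sqrt r}q\,\xi_{b,[i],c}\Big)\theta(t^\pm_{b,c}).$$
Then $\frac1n\sum_i\sum_b\nu_{b,i}=B_1P+\Xi$, where
$$P=\sum_{b,c,\pm}\theta(t^\pm_{b,c}),\qquad\Xi=\frac{4\Gamma}q\sum_{b,c}s_{b,c}\big(\theta(t^+_{b,c})-\theta(t^-_{b,c})\big).$$

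**The channels.** Identify the locks with the leaves of the complete $K$-ary tree of height $J$. The children of a node $v$ are $v1,\dots,vK$. For each internal node put $z_{v,0}=0$, and draw *targets* $z_{v,1},\dots,z_{v,K}$ independently and uniformly from the unit ball of $\mathbb R^D$. Define
$$z_v(\tau)=\sum_{i=1}^K\sigma_{i-0.6,\,i-0.4}(\tau)\,(z_{v,i}-z_{v,i-1}),$$
$$\psi_i=\sigma_{i-0.8,\,i-0.7}-\sigma_{i-0.3,\,i-0.2},\qquad\varphi_i=\sigma_{i-1.1,\,i-0.9}-\sigma_{i-0.1,\,i+0.1}.$$
In $\varphi_1$ replace the first step by $1$, and in $\varphi_K$ replace the second step by $0$. Then $\|z_v\|\le1$ and $\|z_v'\|\le20$. The $\varphi_i$ form a partition of unity with $\sum_i|\varphi_i'|\le20$, and $\varphi_i=1$ on the support of $\psi_i$.

We use three bump functions:
$$\beta(y)=\Big(1-\frac{\|y\|^2}{\alpha^2}\Big)_+^3,\qquad\pi(y)=1-\sigma_{0.01,\,0.25}\Big(\frac{\|y\|^2}{\alpha^2}\Big),\qquad\iota(\tau,y)=\frac{1-\sigma_{0.05,\,0.1}(\tau)}{400}\Big(1-\frac{\|y\|^2}9\Big)_+^3 .$$
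Each node $v$ has a gain $\Phi_v$ and a completion signal $\pi_v\in[0,1]$. For a leaf $b$,
$$\pi_b=\pi(w-s_b),\qquad\Phi_b=\Gamma^7\Big(\langle p_b,u\rangle+\sum_{c,\pm}\mu(t^\pm_{b,c})-\sum_{b'\ne b}\sum_{c,\pm}\mu(t^\pm_{b',c})\Big).$$
For a node $v$ of height $j\ge1$, writing $(\tau,y)=(\tau_j,y_j)$,
$$\pi_v=\sigma_{K-0.1,\,K-0.05}(\tau)\,\pi(y-z_{v,K}),\qquad\Phi_v=E_jU_v+\sum_i\varphi_i(\tau)\Phi_{vi},$$
$$U_v=(2\tau+2)\,\beta\big(y-z_v(\tau)\big)\Big[1-\sum_i\psi_i(\tau)(1-\pi_{vi})\Big]-\tau+\iota(\tau,y).\tag{5}$$
So the channel of $v$ is interrupted at its $i$-th turn until the child $vi$ is complete. On $\Omega$ we have $|\Phi_b|\le E_0$, and by induction $|\Phi_v|\le7KE_j$.

Let $\omega_v$ be the product of the factors $\varphi_i$ on the path from the root to $v$. It depends only on levels above the height of $v$, and the $\omega_v$ of one height sum to $1$. Unrolling the recursion gives $\Phi_{\rm root}=W+Z$, where
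$$W=\sum_{v\text{ internal}}\omega_v\,E_{\operatorname{height}(v)}\,U_v,\qquad Z=\sum_b\omega_b\Phi_b .$$
In $W$ we replace each $\tau_j$ by a smooth truncation with bounded derivatives. It equals $\tau_j$ on $[-1,K+1]$ and is constant on each side of $[-2,K+2]$.

**The instance.** Let $\Psi$ be the sum of $E_j\sqrt{1+t^2}$ over all levels $j$ and all coordinates $t$ of level $j$. Let
$$V=B_3\sqrt r\,\big(\operatorname{dist}((u,w),\Omega_0)-\alpha^2/2\big)_+ .$$
Define
$$g_i=G=G_0+\chi_\Omega,\qquad G_0=B_1P+B_2\Psi-Z+\tfrac12\|w\|^2,\qquad h_i=W+B_2\Psi+\max\big\{V,\max_b\nu_{b,i}\big\}.$$
The function $G$ contains no random data.

**Lemma 3.** *One can choose $B_1,B_2,B_3\le\Gamma^C$ so that the following statements hold on $\mathcal E$, for the Euclidean norm $\|e\|_E^2=\sum_jE_j\|e_j\|^2$.*

a) *Each $\nu_{b,i}$ is nonnegative and convex, and $V>\nu_{b,i}$ outside $\Omega_0^+$.*

b) *$G$ is $1$-strongly convex, and each $h_i$ is convex and $\Gamma^C(\sqrt r+\sqrt S)$-Lipschitz.*

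c) *Where $V=0$ we have $H=W+B_2\Psi+B_1P+\Xi$. Hence, on $\Omega$,*
$$F=\tfrac12\|w\|^2-\Xi-\Phi_{\rm root},\tag{6}$$
*and $F(x^0)-\inf F\le\Gamma^CS$.*

*Proof.* Near any point, at most $2^J$ weights $\omega_v$ of each height are nonzero. On $\Omega$, only the forms $t$ of one address contribute to $P$ and $Z$. Write $\dot t$ for the derivative of such a form along $e$. By (4) and the Cauchy–Schwarz inequality for the mixed terms,
$$|\nabla^2Z[e,e]|\le\Gamma^C\Big(\sum\lambda(t)^2\dot t^2+\|e\|^2\Big),\qquad\nabla^2P[e,e]=\sum\lambda(t)^2\dot t^2 .$$
Choose $B_1$ at least this $\Gamma^C$ and at least $12\Gamma^2$.

a) The coefficients of $\nu_{b,i}$ are now nonnegative. This function is $\Gamma^C\sqrt r$-Lipschitz and vanishes at the origin. Outside $\Omega_0^+$ it is therefore at most $\Gamma^C\sqrt r\operatorname{dist}(\cdot,\Omega_0)$, while $V\ge\frac12B_3\sqrt r\operatorname{dist}(\cdot,\Omega_0)$. This fixes $B_3$.

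b) The terms of $W$ of height $j$ involve only levels $j-1$ and above. Their first and second derivatives are at most $\Gamma^CE_j$, and $E_j\le\Gamma^2E_{j-1}$. Hence the gradient of $W$ in level $j$ is at most $\Gamma^CE_j$, and $|\nabla^2W[e,e]|\le\Gamma^C\|e\|_E^2$.

Moreover, $W$ is locally independent of every coordinate of modulus greater than $2\Gamma$. In any other coordinate of level $j$, the second derivative of $\Psi$ is at least $\Gamma^{-4}E_j$. So some $B_2\le\Gamma^C$ makes $W+B_2\Psi$ convex everywhere and $G_0$ $1$-strongly convex on $\Omega$.

For $\|\cdot\|_E$, the function $W+B_2\Psi$ is $\Gamma^C\sqrt{E_J}$-Lipschitz, and $E_J\le\Gamma^9S$. The last term of $h_i$ is $\Gamma^C\sqrt r$-Lipschitz.

c) On $\Omega_0^+$ at most one $\nu_{b,i}$ is nonzero, so their maximum equals their sum. Finally, $|\Xi|\le D\Gamma^2$ and $|\Phi_{\rm root}|\le7KE_J$ on $\Omega$. ∎

### 3.2. Location of the ε-critical points

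**Lemma 4.** *There is $\varepsilon_0=\Gamma^{-C}$ such that, on $\mathcal E$, every $\varepsilon_0$-critical point satisfies $\pi_{\rm root}=1$.*

*Proof.* Let $C_0$ be a large absolute constant. Call $e$ an *escape direction* at $x\in\Omega$ if $x+e\in\Omega$ and, for some $E,m\ge1$:

* $-\langle\nabla F(x),e\rangle\ge\Gamma^{-C_0}Em$, with $F$ given by (6);
* the second derivatives of $G_0$ and $H$ along $e$ are at most $\Gamma^{C_0}Em^2$ at $x+te$, for all $|t|\le\Gamma^{-C_0}/m$.

With $t=\Gamma^{-2C_0}/(2m)$, Taylor's formula then gives $\mathcal D(x,te)\ge\Gamma^{-3C_0}/4$. By (2), an $\varepsilon_0$-critical point has no escape direction when $\varepsilon_0=\Gamma^{-3C_0-1}$. All segments used below are short enough to stay in the set where $V=0$.

Let $x$ be $\varepsilon_0$-critical. We show by induction on the height $j$ of $v$ that
$$\omega_v(x)=1\quad\Longrightarrow\quad\pi_v(x)=1 .$$
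Applied to the root, this proves the lemma.

Suppose that $\omega_v(x)=1$, and freeze all levels except level $j$. Up to a constant, $\Phi_{\rm root}$ then equals
$$\Phi_v+\kappa\,\pi_v\qquad\text{with }0\le\kappa\le\Gamma^CE_j .\tag{7}$$
Indeed, the other nodes of heights $j$ and $j+1$ have weight zero. In the parent's term (5), the factors $\psi_i$ of the siblings of $v$ vanish. Terms of greater height do not involve level $j$.

*Leaves.* Let $v=b$. First suppose that $a_b(u)\le3/2$. Move $u$ along $e=p_b-u$, and put $m=1+\sum_{b',c,\pm}\lambda(t^\pm_{b',c})$.

The derivative of $a_b$ along $e$ is $2-a_b\ge1/2$. If $b'\ne b$ contributes to $m$, then $a_{b'}(u)\ge-1/4$ and $a_{b'}(p_b)\le-16$, so the derivative of $a_{b'}$ is at most $-15$. The derivative of $\Phi_b$ is thus at least $\frac12\Gamma^5+\frac12\Gamma^7(m-1)$. That of $\Xi$ is at most $8D\Gamma^4$ in absolute value. Hence $-\langle\nabla F,e\rangle\ge m$.

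By (4), $1/(1+\lambda)$ is $C$-Lipschitz. So $1+\lambda\le2m$ for every form on the segment $|t|\le\Gamma^{-C_0}/m$. There the second derivatives of $G_0$ and $H$ are at most $\Gamma^Cm^2$. Thus $e$ is an escape direction, which is impossible.

We conclude that $a_b(u)>3/2$. All forms $t^\pm_{b,c}$ then exceed $1$ as $w$ varies within $\Omega_0^+$. So $P$ and $Z$ do not depend on $w$, and $\Xi=\langle s_b,w\rangle$. Move $w$ along $e=s_b-w$. By (6) and (7), $-\langle\nabla F,e\rangle\ge\|w-s_b\|^2$, and the second derivatives are at most $\Gamma^C$. Hence $\|w-s_b\|\le\alpha/10$, which gives $\pi_b=1$.

*Internal nodes.* Write $(\tau,y)$ for level $j$. If $\tau$ lies in the support of $\psi_i$, then $\omega_{vi}=1$, so $\pi_{vi}=1$ by induction. In all cases the bracket in (5) equals $1$ near the current $\tau$.

Let $R$ and $L$ be the derivatives of (7) along $e_R=(0,z_v(\tau)-y)$ and $e_L=(1,z_v'(\tau))$. Put $\eta=\|y-z_v(\tau)\|^2/\alpha^2$. The curve $z_v$ equals $0$ on the support of $\iota$ and equals $z_{v,K}$ on the support of $\pi_v$. So every term of $R$ is nonnegative, and
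$$L=E_j(2\beta-1)+E_j\,\partial_\tau\iota+\sum_i\varphi_i'\Phi_{vi}+\kappa\,\partial_\tau\pi_v,\qquad\beta=(1-\eta)_+^3 .$$
Here $-0.1\le\partial_\tau\iota\le0$ and $|\sum_i\varphi_i'\Phi_{vi}|\le140KE_{j-1}=E_j/10$. The last term is nonnegative and vanishes for $\eta>1/4$. We distinguish four cases.

| Case | Estimate | Direction |
|---|---|---|
| $0.01<\eta\le1/2$ | $R\ge12\eta(1-\eta)^2E_j\ge E_j/10$ | $e_R$ |
| $\eta>1/2$ and $\tau\le0.05$ | $R\ge\alpha^2E_j/C$, from $\iota$ | $e_R$ |
| $\eta>1/2$ and $\tau>0.05$ | $L\le-E_j/2$ | $e_R-e_L/20$ |
| $\eta\le0.01$ and $\tau<K-0.05$ | $L\ge E_j/2$ | $e_R+e_L/20$ |

Each direction leads to a point of $\Omega$, because $\|z_v\pm z_v'/20\|\le2$. The second derivatives in level $j$ are at most $\Gamma^CE_j$. So each is an escape direction, with $E=E_j$ and $m=1$. The only remaining case is $\eta\le0.01$ and $\tau\ge K-0.05$, where $\pi_v=1$. ∎

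### 3.3. The number of calls

**Lemma 5.** *For a deterministic algorithm making fewer than $Sr/2$ calls, the probability that $\mathcal E$ holds and the output satisfies $\pi_{\rm root}=1$ is at most $1/4$.*

*Proof.* A call $(i,x)$ *sees* $\xi_{b,[i]}$ if $(u,w)\in\Omega_0^+$ and $u$ has address $b$. It sees at most one vector. A leaf is *solved* once at least $r/2$ of its vectors have been seen. A node is solved once all leaves below it are solved. For an unsolved internal node $v$, let $i(v)$ be the index of its first unsolved child, and call the targets $z_{v,i}$ with $i\ge i(v)$ *hidden*.

Define $\widetilde W$ from $W$ by two changes:

* Replace $\pi_v$ by $0$ for every unsolved node $v$.
* For every unsolved internal node $v$, delete the first term of (5) on $\tau>i(v)-0.5$.

After the first change, that term already vanishes on $[i(v)-0.7,\,i(v)-0.3]$. Hence $\widetilde W$ depends on no hidden target and on no key of an unsolved leaf.

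Consider an auxiliary run, in which $\widetilde W$ is updated after each call. If the call sees $\xi_{b,[i]}$, it is answered with the germ of $\widetilde W+B_2\Psi+\max\{V,\nu_{b,i}\}$. Otherwise it is answered with the germ of $\widetilde W+B_2\Psi+V$. Say that a queried point, or the output, is *lucky* if one of the following holds when it is chosen:

1. $\|w-s_b\|\le\alpha$ for an unsolved leaf $b$;
2. $\|y_j-z_{v,K}\|\le\alpha$ for an unsolved node $v$ of height $j\ge1$;
3. $\tau_j\ge i(v)-0.4$ and $\|y_j-z_v(\tau_j)\|\le\alpha$ for such a node.

Near a point that is not lucky, $W=\widetilde W$. So by Lemma 3 a), on $\mathcal E$ the true run and the auxiliary run coincide if no point is lucky.

In the auxiliary run, condition on the vectors seen, on all vectors of solved leaves, and on all targets that are not hidden. These data determine the next point. The other vectors and targets keep their independent initial laws.

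The key of an unsolved leaf then has independent Gaussian coordinates of variance at least $1/8$. In event 3, $z_v(\tau_j)$ is a convex combination of at most two hidden targets. Each listed event therefore has conditional probability at most $(3\alpha)^D=3^DN^{-7}$. There are at most $N^4$ points and at most $2(J+1)N^2$ events per point. For large $N$, some point is lucky with probability at most $1/4$.

After fewer than $Sr/2$ calls the root is unsolved. An output with $\pi_{\rm root}=1$ is then lucky by event 2. ∎

*Proof of Theorem 2 b).* By Lemmas 3 and 4, there is an absolute constant $C_1$ such that the tolerance, the Lipschitz constant and the initial gap satisfy
$$\varepsilon_0\ge\Gamma^{-C_1},\qquad M_0\le\Gamma^{C_1}(\sqrt r+\sqrt S),\qquad\Delta_0\le\Gamma^{C_1}S .$$
Put $C_2=3C_1+1$ and choose
$$k=\lceil(2C_2+1)/\gamma\rceil,\qquad r=\min\{n,\lfloor N^2\Gamma^{-C_2}\rfloor\},\qquad K=\big\lfloor(T\Gamma^{-C_2})^{1/J}\big\rfloor .$$
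Since $N^\gamma\le T\le N^2$, we have $r\ge1$ and $1\le K\le\Gamma$. Also $M_0^2/\varepsilon_0\le N^2$ and $\Delta_0/\varepsilon_0\le T$.

Take orthonormal coordinates for $\|\cdot\|_E$, multiply all functions by $\varepsilon/\varepsilon_0$, and rescale $x$ so that the modulus of strong convexity becomes $\rho$. On $\mathcal E$ this gives an instance of the class in the theorem.

An algorithm that solves the class succeeds, jointly with $\mathcal E$, with probability at least $3/8$. By Lemmas 4 and 5, its number of calls is at least
$$Sr/2\ge\Gamma^{-2C_2-1}\,T\min\{n,N^2\}\ge N^{-\gamma}\,T\min\{n,N^2\}.\qquad∎$$

## 4. Nearly critical points

Keep the assumptions of Theorem 2. Call $x$ *nearly $\varepsilon$-critical* if there are $x',x''$ within distance $\sqrt{\varepsilon/\rho}$ of $x$ such that
$$\operatorname{dist}\big(\partial G(x'),\partial H(x'')\big)\le\sqrt{\rho\varepsilon}.$$
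Up to scaling, this is the criterion used by Hu et al. (2024). By the Brøndsted–Rockafellar theorem, every $\varepsilon/2$-critical point is nearly $\varepsilon$-critical. We now show that Theorem 2 b) fails for this weaker notion.

Rescale so that $\rho=\varepsilon=1$. Then $M=N$ and $\Delta=T$. Let $\operatorname{env}f(z)$ and $\operatorname{prox}_f(z)$ be the minimum and the minimizer of $f+\frac12\|\cdot-z\|^2$. For a multiset $I$ of indices, a subscript $I$ denotes the average over $I$.

An *$\eta$-table for $I$ at $z$* is a family of affine $N$-Lipschitz minorants $\ell_i\le h_i$, $i\in I$, such that
$$\operatorname{env}h_I(z)\le\operatorname{env}\ell_I(z)+\eta .$$
Our method descends on $\operatorname{env}G-\operatorname{env}H$, as in Sun & Sun (2023). It uses tables as control variates, nested as in Zhou et al. (2020).

Put $\Lambda=\log(2nNT)$, $\delta=1/(8+4\log_2n)$ and $A=\lceil C_dN\Lambda^4\rceil$, where $C_d$ is large in terms of $d$. Let $J\ge0$ be the least integer with $A4^J\ge n$.

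> **Algorithm 2: Nested tables for nearly critical points**
>
> **Initialization:** Set $z^0=x^0+v^0$ with $v^0\in\partial H(x^0)$, $I_J=\{1,\dots,n\}$, $c_J=0$ and $l\leftarrow0$.
>
> **Repeat**
> 1. For $j=J-1,\dots,0$, if $2^j$ divides $l$: compute a $1$-table for $I_{j+1}$ at $z^l-c_{j+1}$, let $I_j$ consist of $A4^j$ independent uniform draws from $I_{j+1}$, and set $c_j=c_{j+1}+\nabla\ell_{I_{j+1}}-\nabla\ell_{I_j}$.
> 2. Compute a $\delta^2/2$-table for $I_0$ at $z^l-c_0$. Set $p=z^l-c_0-\nabla\ell_{I_0}$ and $x=\operatorname{prox}_G(z^l)$.
> 3. If $\|x-p\|\le3/4$, return $x$. Otherwise set $z^{l+1}=z^l+\frac{x-p}{2\|x-p\|}$ and $l\leftarrow l+1$.
>
> **Until** $l>8T$.

**Theorem 3.** *On the class of Theorem 2, Algorithm 2 returns a nearly $\varepsilon$-critical point with probability at least $1/2$. It makes*
$$O_d\big((n+T\sqrt{nN})\log^3(2nNT)\big)$$
*calls, where the implied constant depends only on $d$.*

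The proof is in Appendix A. To compare the two notions, take $n=T=N^2$ and $d=d_\gamma$ with $\gamma<1/2$. Nearly $\varepsilon$-critical points then cost $\tilde O(N^{7/2})$ calls, while $\varepsilon$-critical points cost at least $N^{4-\gamma}$ for large $N$.

## 5. Conclusion

For $\varepsilon$-critical points of a large sum of arbitrary DC functions, no sampling scheme improves on DCA by more than a constant factor in the worst case, once $d\ge2$. For Lipschitz $h_i$ and strongly convex $G$, the exponents of DCA and mini-batch DCA cannot be improved simultaneously in all fixed dimensions. The savings observed with SDCA must therefore come from further structure in the data or from a weaker stopping criterion. Theorem 3 shows that near criticality is one criterion that permits them.

Three questions remain open: the smallest dimension in which the bound of Theorem 2 a) is tight, the removal of the factor $N^\gamma$, and the exact complexity of nearly critical points when $G$ is known.

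## Appendix A. Proof of Theorem 3

The first lemma is an accuracy certificate in the sense of Nemirovski et al. (2010).

**Lemma 6.** *For $\eta\le1$, an $\eta$-table for $I$ at $z$ can be computed with $O(d\,|I|\log(2N/\eta))$ calls. It satisfies $\|z-\nabla\ell_I-\operatorname{prox}_{h_I}(z)\|^2\le2\eta$.*

*Proof.* The center of gravity method minimizes a convex function of oscillation $B$ on a convex body to accuracy $\eta$ in $O(d\log(2B/\eta))$ steps (Bubeck, 2015, Theorem 2.1). Apply it to $h_I+\frac12\|\cdot-z\|^2$ on the ball of radius $N$ around $z$. This ball contains $\operatorname{prox}_f(z)$ for every convex $N$-Lipschitz function $f$.

Let $f$ be the maximum of the linearizations of $h_I$ that were computed. The run is also a valid run for $f$, so $\operatorname{env}h_I(z)\le\operatorname{env}f(z)+\eta$. By the minimax theorem, some convex combination of these linearizations has the same envelope at $z$ as $f$. Take the same combination for each $h_i$.

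The last claim follows by evaluating $\ell_I+\frac12\|\cdot-z\|^2$ at $\operatorname{prox}_{h_I}(z)$. ∎

**Lemma 7.** *Fix a $1$-table for $I$ at $z$ and a radius $R\ge1$. Let $I'$ consist of $m$ independent uniform draws from $I$, and put $\tilde f=h_{I'}+\ell_I-\ell_{I'}$. With probability at least $1-2(CNR/\delta^2)^{2d}\exp\big(-m\delta^3/(CNR^2)\big)$,*
$$\|\operatorname{prox}_{\tilde f}(z')-\operatorname{prox}_{h_I}(z')\|\le\delta\qquad\text{for all }z'\text{ with }\|z'-z\|\le R .$$

*Proof.* Put $\phi_i=h_i-\ell_i\ge0$. The function $\operatorname{env}h_I-\operatorname{env}\ell_I$ is nonnegative, has a $1$-Lipschitz gradient, and is at most $1$ at $z$. At $z'$ it is therefore at most $(1+R/\sqrt2)^2\le3R^2$.

Let $X(z')$ be the set where $h_I+\frac12\|\cdot-z'\|^2$ is within $\delta^2/2$ of its minimum. It lies within distance $\delta$ of $\operatorname{prox}_{h_I}(z')$. On this set,
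$$\phi_I\le\delta^2/2+\operatorname{env}h_I(z')-\operatorname{env}\ell_I(z')\le4R^2 .$$
The union of the sets $X(z')$ lies in a ball of radius $R+1$. Choose a $\delta^2/(64N)$-net inside this union, with at most $(CNR/\delta^2)^d$ points.

For net points $x,x'$ at distance at most $2\delta$, put
$$Y_i=(\phi_i-\phi_I)(x)-(\phi_i-\phi_I)(x').$$
This variable has mean zero and satisfies $|Y_i|\le8N\delta$. Since $\phi_i\ge0$, we also have $\mathbb E|Y_i|\le16R^2$, and so $\mathbb EY_i^2\le128N\delta R^2$. By Bernstein's inequality, with the stated probability $|Y_{I'}|\le\delta^2/4$ for all such pairs.

The function $\tilde f-h_I=\phi_{I'}-\phi_I$ is $4N$-Lipschitz. Its value anywhere on $X(z')$ thus differs from its value at $\operatorname{prox}_{h_I}(z')$ by at most $3\delta^2/8$. Hence $\tilde f+\frac12\|\cdot-z'\|^2$ is larger on the boundary of $X(z')$ than at $\operatorname{prox}_{h_I}(z')$. By convexity, its minimizer lies in $X(z')$. ∎

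*Proof of Theorem 3.* Put $f_j=h_{I_j}+\langle c_j,\cdot\rangle$, so that $f_J=H$. Each $f_j$ was built from the current $f_{j+1}$ fewer than $2^j$ iterations ago, and each step has length $1/2$. Apply Lemma 7 with $R=2^j$ to each of the $O(J+T)$ constructions. By the choice of $A$, with probability at least $1/2$,
$$\|\operatorname{prox}_{f_j}(z^l)-\operatorname{prox}_{f_{j+1}}(z^l)\|\le\delta\qquad\text{for all }j\text{ and }l .$$
With Lemma 6, this gives $\|p-\operatorname{prox}_H(z^l)\|\le(J+1)\delta\le1/4$ at every iteration.

Let $\Theta=\operatorname{env}G-\operatorname{env}H$. Then $\nabla\Theta=\operatorname{prox}_H-\operatorname{prox}_G$ and
$$\Theta(z+e)\le\Theta(z)+\langle\nabla\Theta(z),e\rangle+\tfrac12\|e\|^2 .$$
An iteration that does not return therefore decreases $\Theta$ by at least $1/8$. Moreover $\Theta(z^0)\le F(x^0)$ and $\Theta(z)\ge F(\operatorname{prox}_G(z))\ge\inf F$. So the algorithm returns at some $l\le8T$.

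At that moment, $x'=x$ and $x''=\operatorname{prox}_H(z^l)$ are at distance at most $1$. So are the subgradients $z^l-x'\in\partial G(x')$ and $z^l-x''\in\partial H(x'')$. Thus $x$ is nearly $\varepsilon$-critical.

Finally, $|I_{j+1}|\le A4^{j+1}$ and $|I_0|=\min\{A,n\}$, and $A4^{J-1}<n$ when $J\ge1$. By Lemma 6, the number of calls is
$$O(d\Lambda)\Big(n+T|I_0|+\sum_{j<J}\big(1+T2^{-j}\big)A4^{j+1}\Big)=O\big(d\Lambda\,(n+T\sqrt{An})\big).\qquad∎$$
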